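# Testing an Edge Difference Between Dense Gaussian Graphical Models: A Sharp Threshold at $p=n_1+n_2$

Claude

*Autonomous unpublished manuscript*

## Abstract

Two functional brain networks can both be dense and still differ at only a few connections per region. We study confidence intervals for one entry of the difference of two $p\times p$ precision matrices, given $n_1\ge n_2$ Gaussian samples. We assume only bounded eigenvalues and at most $s_d$ changes per node. The guarantee for the debiased multi-task fused lasso also depends on the sparsity of each network. We remove this dependence when the pooled sample size $n=n_1+n_2$ exceeds $p$, even if each sample is smaller than $p$. With $N=n_2(1-p/n)$, our estimator is asymptotically normal with standard error of order $N^{-1/2}$ as soon as $s_d\log p=o(\sqrt N)$. We then show that the threshold is sharp for all $s_d\ge\sqrt{n_1/n_2}\,\log^3n$. If $p/n\to\gamma<1$, the order of our standard error is optimal, including its dependence on $1-\gamma$. If $\gamma\ge1$, no test has worst-case asymptotic power above its level against an edge difference of order $n_2^{-1/2}$.

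## 1 Introduction

The edges of a Gaussian graphical model (GGM) are the nonzero entries of its precision matrix. In neuroimaging they represent direct functional connections, and a clinical study asks which of them differ between patients and controls. The patient sample is often small, so each reported difference needs a valid measure of uncertainty.

High-dimensional methods usually provide this measure by assuming that each network is sparse. Belilovsky, Varoquaux and Blaschko [1] argued that for brain networks it is the difference that should be assumed sparse, and they introduced the debiased multi-task fused lasso for this setting. Their main result (Propositions 1 and 2 of [1]) gives a Gaussian approximation with an $o(1)$ remainder. Its conditions still involve the sparsity $s_{1,2}$ of the two individual models, and the remainder is not shown to be smaller than the standard error. Later procedures also place assumptions on the individual networks. Hellstern, Kim and Shojaie [10] note that there appears to be no comprehensive answer to when an edge of a differential network can be tested.

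We give an answer for the setting that motivated [1], with dense networks, few changes per node, and possibly unbalanced groups. The deciding quantity is the pooled sample size. Our two main results are the following.

- For $p<n_1+n_2$ we construct an asymptotically normal estimator of an edge difference, with a consistent standard error (Proposition 2). Both networks may be complete graphs, their diagonals may differ, and the number of changed edges may exceed the number of observations.
- We bound the power of every test (Proposition 3). The bound shows that our intervals have optimal order, and that intervals of length $O(n_2^{-1/2})$ cease to exist when $p/(n_1+n_2)$ reaches one.

Section 2 reviews earlier work. Section 3.1 treats linear models as a first step, and Section 3.2 treats GGMs. Section 4 gives the lower bound. Proofs are in the appendices.

## 2 Background and Related Work

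**Debiased Lasso.** The debiased lasso [11, 20, 22] adds a weighted sum of residuals to a sparse estimate. The weights can be lasso residuals [22] or can solve a constrained program, in which case the inverse design covariance need not be sparse [11]. In [1] the weights of two tasks are chosen jointly, through matrices $M_1,M_2$ that satisfy $\|M_1\hat\Sigma_1-M_2\hat\Sigma_2\|_\infty\le\mu_2$. The tolerance $\mu_2$ must decrease as $s_{1,2}$ grows. Bellec and Zhang [3, 4] center response-dependent statistics by a divergence term and control them with a second-order Stein formula. We use their technique in Section 3.2.

**Gaussian Graphical Model Differences.** A difference with few edges in total can be estimated directly [23]. For inference, the tests of [21] need accurate estimates of both networks, and the transfer method of [15] needs a sparse target network. The direct procedures of [10, 12] need a consistent estimate of a column of an inverse Hessian, which is again a restriction on the networks. With no such structure, classical Wishart theory applies, but it requires each sample to exceed $p$.

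**Dense Nuisance Parameters.** The closest work to ours is the complementary sketching of Gao and Wang [9]. The projection in Section 3 is theirs, and so is the effective sample size $N$, up to a factor of two. They test global equality of two regression vectors, with a common design covariance, a common noise level and proportional sample sizes. They also show that $n>p$ is necessary conditionally on the design. This does not settle the random-design problem, where procedures can succeed with $p\gg n$ [7]. One-sample limits of inference without sparsity are studied in [6, 8, 17]. They do not cover our problem, in which a difference may be estimable although neither term is.

## 3 Debiased Difference Estimation Without Individual Sparsity

For $g=1,2$, let $X_g$ have $n_g$ independent rows with law $\mathcal N(0,\Sigma_g)$, and let $\Theta_g=\Sigma_g^{-1}$. The two samples are independent, $n_1\ge n_2$ and $p\ge3$. All eigenvalues lie in $[1/\kappa,\kappa]$ for a fixed $\kappa>1$. In this section $p<n$, and we put
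$$m=n-p,\qquad N=\frac{n_2m}{n},\qquad \lambda=C_0\sqrt{N\log p}.$$
Here $C_0$ is a sufficiently large constant depending on $\kappa$, so tuning does not require $s_d$. The letters $c,C$ denote positive constants that depend only on $\kappa$ and, once it is fixed, on $C_0$.

Let $X=(X_1;X_2)$ be the stacked $n\times p$ matrix. Let $J$ be the coordinate projector of $\mathbb R^n$ onto the second group, and $P$ the projector onto the orthogonal complement of the columns of $X$. Since $PX=0$, applying $P$ removes any coefficient vector shared by the two groups.

Our debiasing weights are built as follows. Given a matrix whose columns are split as $[U,V]$, let
$$R(U,V)=\arg\min_R\Big\{\|R-U\|_F:\ \max_k\|R^TV_k\|_2\le\lambda\Big\}.\tag{1}$$
By convex duality, this is the residual of a multi-task lasso regression of $U$ on $V$.

### 3.1 Debiasing the Fused Lasso with a Free Shared Component

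Let $Y_g=X_g\beta_g+\epsilon_g$, with independent noise $\epsilon_g\sim\mathcal N(0,\sigma_g^2I)$ and $\sigma_g^2\in[1/\kappa,\kappa]$. Put $\delta=\beta_2-\beta_1$. We penalize the difference alone:
$$\min_{b_1,b_2}\ \tfrac12\|Y_1-X_1b_1\|^2+\tfrac12\|Y_2-X_2b_2\|^2+\lambda\|b_2-b_1\|_1 .$$
Minimizing out $b_1$ shows that the estimated difference $\hat\delta$ is the lasso of $PY$ on $Z=PJX$. With $r_i=R(Z_i,Z_{-i})$, define
$$\tilde\delta_i=\hat\delta_i+\frac{r_i^T(Y-Z\hat\delta)}{r_i^TZ_i}.$$
These weights satisfy $X^Tr_i=0$, which is the constraint of [1] with $\mu_2=0$.

**Proposition 1.** *Let $\beta_1$ be arbitrary and let $\|\delta\|_0\le s_d$, where $1\le s_d\le cN/\log p$. With probability at least $1-C/p$, simultaneously for all $i$,*
$$\tilde\delta_i-\delta_i=\frac{r_i^T\epsilon}{r_i^TZ_i}+\Delta_i,\qquad |\Delta_i|\le C\,\frac{s_d\log p}{N},$$
*and the first term, which is centered Gaussian given $X$, has conditional variance in $[c/N,C/N]$.*

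The bias is therefore negligible relative to the standard error when $s_d\log p=o(\sqrt N)$, whatever the value of $s_{1,2}$.

### 3.2 GGM Edge Differences with Significance

Let $D=\Theta_2-\Theta_1$. Let $\mathcal P(s_d)$, with $s_d\ge1$, be the set of pairs $(\Theta_1,\Theta_2)$ that satisfy the eigenvalue bounds and have at most $s_d$ nonzero entries in each column of $D$.

Proposition 1 cannot simply be applied at each node. The regression vector of node $j$ is $\beta_g=-\Theta_{g,-j,j}/\Theta_{g,jj}$. If the networks are dense and $D_{jj}\ne0$, then $\beta_2-\beta_1$ is dense even when no edge has changed. We therefore work with the columns of the precision matrices, and debias the two diagonal entries together with the edge.

**Notation.** Fix $i\ne j$. Let $y$ be column $j$ of $X$, and let $P_j$ be the projector onto the orthogonal complement of the other columns $X_{-j}$. Put
$$d_2=\operatorname{tr}(P_jJ),\qquad d_1=m+1-d_2,\qquad \rho=\sqrt{n_2/n},\qquad Z=[\,P_jJX,\ \rho P_jy\,].$$
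Let $U$ consist of the columns $\mathcal T=(i,j,p+1)$ of $Z$, and $V$ of the remaining columns. Then $V$ does not depend on $y$, so $R=R(U,V)$ is a Lipschitz function of $y$ for fixed $X_{-j}$. Its divergence $\operatorname{div}R\in\mathbb R^3$, with entries $\sum_t\partial R_{tk}/\partial y_t$, exists almost surely. For $w\in\mathbb R^3$ let $B_w=P_j(w_2J+w_3\rho I)$, the Jacobian of $y\mapsto Uw$.

**Algorithm 1 (Edge difference with standard error).**

1. Solve the convex program
$$(\hat\theta_1,\hat\theta_2)\in\arg\min_{\theta_1,\theta_2\in\mathbb R^p}\ \sum_{g=1}^2\Big(\tfrac12\|X_g\theta_g\|^2-d_g\theta_{g,j}\Big)+\lambda\|\theta_2-\theta_1\|_1 .$$
2. Set $\hat x=(\hat\theta_2-\hat\theta_1;\ \hat\theta_{1,j}/\rho)$ and $\hat\Lambda=\hat\theta_{1,j}(I-J)+\hat\theta_{2,j}J$.
3. Compute $R$ from (1), and $w=(R^TU)^{-1}e_1$.
4. Return
$$\tilde D_{ij}=\hat x_i-w^T\big(R^TZ\hat x-\operatorname{div}R\big),\qquad \hat\sigma_{ij}^2=(Rw)^T\hat\Lambda Rw+\operatorname{tr}(B_w^2).$$

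Step 1 is a fused version of the columnwise loss of [16], with each sample size replaced by that group's share $d_g$ of the residual degrees of freedom. The output may be set arbitrarily if a step is undefined, which has vanishing probability under the conditions below.

**Proposition 2.** *Let $p\to\infty$, $p<n$ and $s_d\log p=o(\sqrt N)$. Uniformly over $\mathcal P(s_d)$ and over $i\neq j$,*
$$\sup_{u\in\mathbb R}\Big|\mathbb P\Big(\frac{\tilde D_{ij}-D_{ij}}{\hat\sigma_{ij}}\le u\Big)-\Phi(u)\Big|\to0,\qquad \mathbb P\Big(\frac cN\le\hat\sigma_{ij}^2\le\frac CN\Big)\to1 .$$

Write $z_\alpha=\Phi^{-1}(1-\alpha)$. The interval $\tilde D_{ij}\pm z_{\alpha/2}\hat\sigma_{ij}$ has uniform asymptotic coverage $1-\alpha$ and gives a test of $\Theta_{1,ij}=\Theta_{2,ij}$. The result covers, for example:

- $n_1=n_2=0.51p$, where both sample covariances are singular;
- $n_1=1.01p$, $n_2=\log^5p$ and $s_d=\log p$, where the second group is very small;
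- $n_1=n_2$, $n-p=p^{0.1}$ and $s_d=\log p$, where the pooled sample barely exceeds $p$.

The order of the sparsity condition cannot be improved in general. Take $\Theta_1=I$. By [18], an entry of a well-conditioned precision matrix with $s$ nonzero entries per column has minimax error at least of order $s\log p/n_2$, provided $3\le s\le cn_2/\log p$ and $p\ge s^{a}$ for some $a>2$. Hence $s_d\log p=O(\sqrt{n_2})$ is necessary for the rate $n_2^{-1/2}$ when $\log^2p\ll n_2\le p^{1-\varepsilon}$.

## 4 Necessity of the Pooled Sample Size Condition

**Proposition 3.** *Let $n_2\to\infty$, $p/n\to\gamma\in(0,\infty]$ and $s_d\ge\sqrt{n_1/n_2}\,\log^3n$. Fix $\alpha\in(0,1)$ and $\tau>0$, and put $t=\tau\sqrt{1/n_1+1/n_2}$. If tests $\psi\in[0,1]$ satisfy*
$$\limsup\ \sup_{\mathcal P(s_d),\,D=0}\mathbb E\psi\le\alpha,$$
*then*
$$\limsup\ \inf_{\mathcal P(s_d),\,D_{12}=t}\mathbb E\psi\ \le\ \Phi\Big(\tau\sqrt{(1-\gamma^2)_+}-z_\alpha\Big).$$

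This holds for every $\kappa>1$, so the obstruction is present arbitrarily close to the identity. The proof hides the change at edge $(1,2)$ behind a dense low-rank change that has nearly the same effect on the observed sample. It then replaces the dense change by a random graph of degree at most $s_d$.

**Corollary.** *Let $\alpha<1/2$, $p/n\to\gamma\in(0,\infty]$ and $\sqrt{n_1/n_2}\,\log^3n\le s_d=o(\sqrt{n_2}/\log n)$. Intervals for $D_{12}$ with asymptotic coverage at least $1-\alpha$ and length $O_P(n_2^{-1/2})$, both uniformly over $\mathcal P(s_d)$, exist if and only if $\gamma<1$. In that case the optimal length has order $\{n_2(1-\gamma)\}^{-1/2}$, with constants that do not depend on $\gamma$.*

*Proof.* Proposition 2 gives the upper bound. Conversely, suppose that a valid interval has length at least $t$ with probability at most $\eta+o(1)$ uniformly, where $\alpha+\eta<1/2$. Reject $D=0$ when the interval contains $t$. This test has asymptotic level $\alpha+\eta$ and power at least $1-\alpha$ when $D_{12}=t$. Proposition 3 gives $z_\alpha+z_{\alpha+\eta}\le\tau\sqrt{(1-\gamma^2)_+}$. This is impossible if $\gamma\ge1$, and otherwise forces $\tau\ge z_\alpha/\sqrt{2(1-\gamma)}$. ∎

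For balanced groups the corollary covers $\log^3n\lesssim s_d\ll\sqrt n/\log n$. Its range is nonempty whenever $n_2\gg\sqrt n\log^4n$.

## 5 Conclusions

For dense, well-conditioned networks with few changes per node, edgewise inference at the parametric rate is governed by the pooled sample size. In the range of the corollary it is possible exactly when $\lim p/(n_1+n_2)<1$. Beyond that point a further assumption is needed, such as sparsity of each network.

Our results are theoretical, and we report no experiments. They leave open the exact optimal constant and the lower bound for degrees below $\sqrt{n_1/n_2}\log^3n$. Simultaneous inference over all edges is another natural next step.

## References

[1] E. Belilovsky, G. Varoquaux, M. Blaschko. Testing for differences in Gaussian graphical models: applications to brain connectivity. *NIPS*, 2016.

[2] D. Achlioptas, F. McSherry. Fast computation of low-rank matrix approximations. *J. ACM*, 2007.

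[3] P. Bellec, C.-H. Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. *Ann. Statist.*, 2021.

[4] P. Bellec, C.-H. Zhang. Debiasing convex regularized estimators and interval estimation in linear models. *Ann. Statist.*, 2023.

[5] P. Bickel, Y. Ritov, A. Tsybakov. Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.*, 2009.

[6] J. Bradic, J. Fan, Y. Zhu. Testability of high-dimensional linear models with nonsparse structures. *Ann. Statist.*, 2022.

[7] H. Cho, T. Kley, H. Li. Detection and inference of changes in high-dimensional linear regression with non-sparse structures. arXiv:2402.06915.

[8] R. Eldan. An efficiency upper bound for inverse covariance estimation. arXiv:1112.0669.

[9] F. Gao, T. Wang. Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.*, 2022.

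[10] M. Hellstern, B. Kim, A. Shojaie. Assumption-lean inference for spectral differential network analysis of high-dimensional time series. arXiv:2609.13609.

[11] A. Javanmard, A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. *JMLR*, 2014.

[12] B. Kim, S. Liu, M. Kolar. Two-sample inference for high-dimensional Markov networks. *JRSS B*, 2021.

[13] W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. *NeurIPS*, 2018.

[14] B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.

[15] S. Li, T. T. Cai, H. Li. Transfer learning in large-scale Gaussian graphical models with false discovery rate control. *JASA*, 2023.

[16] W. Liu, X. Luo. Fast and adaptive sparse precision matrix estimation in high dimensions. *J. Multivariate Anal.*, 2015.

[17] J. Lu. Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

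[18] Z. Ren, T. Sun, C.-H. Zhang, H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.*, 2015.

[19] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[20] S. van de Geer, P. Bühlmann, Y. Ritov, R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.*, 2014.

[21] Y. Xia, T. Cai, T. T. Cai. Testing differential networks with applications to the detection of gene-gene interactions. *Biometrika*, 2015.

[22] C.-H. Zhang, S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. *JRSS B*, 2014.

[23] S. D. Zhao, T. T. Cai, H. Li. Direct estimation of differential networks. *Biometrika*, 2014.

## A Analysis of the Debiased Estimators

We first control the projected design, then the two convex programs, and finally the limiting distribution.

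Let $\eta$ have independent centered Gaussian entries with variances in $[1/\kappa,\kappa]$. For a fixed vector $\mu$ and a fixed matrix $B$ with $\|B\|_{op}\le1$,
$$\mathbb P\big(\|B\eta\|^2>\kappa(2\|B\|_F^2+4u)\big)\le e^{-u},\qquad \mathbb P\big(\|\mu+B\eta\|^2<c\|B\|_F^2\big)\le e^{-c\|B\|_F^2}.\tag{2}$$
The first bound is Gaussian concentration. The second follows from Anderson's inequality, which reduces it to $\mu=0$, and [14, Lemma 1].

Call a matrix $Z$ *regular* if
$$cN\|x\|^2\le\|Zx\|^2\le CN\|x\|^2\quad\text{whenever }\|x\|_0\le k_0:=\lfloor cN/\log p\rfloor .$$
Throughout this appendix $N\ge C\log p$ with $C$ large, so that $k_0\ge6$. This holds under the conditions of Propositions 1 and 2. Put $m_2=\operatorname{tr}(PJ)$ and $m_1=m-m_2$.

**Lemma 1.** *Each of the following holds with probability at least $1-Ce^{-cN}$.*

*(a) For a fixed unit vector $z$, $\ cm\le\min\{\|Xx\|^2:z^Tx=1\}\le Cm$.*

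*(b) $m_1\ge cN$ and $cN\le m_2\le CN$.*

*(c) For a fixed unit vector $x$, $\ cN\le\|PJXx\|^2\le CN$.*

*(d) $PJX$ is regular.*

*Proof.* For a unit vector $z$, let $\mathcal F_z$ be generated by the vectors $Xv$ with $v\perp z$. Let $Q_z$ project onto their orthogonal complement. Then $Q_z-P$ is a projector of rank one.

Put $x_g=\Theta_gz/(z^T\Theta_gz)$ and $\eta=(X_1x_1;X_2x_2)$. Since $v^T\Sigma_gx_g=0$ for $v\perp z$, the vector $\eta$ is independent of $\mathcal F_z$, and it has the form required in (2). If $z^Tx=1$, then $Xx-\eta$ is $\mathcal F_z$-measurable.

Given a unit vector $x$, choose $z$ proportional to $\Sigma_2x$. Then $JXx$ is independent of $\mathcal F_z$, and $\|Q_zJ\|_F^2\le m_2+1$. By (2), with probability at least $1-e^{-u}$,
$$\|PJXx\|^2\le\|Q_zJXx\|^2\le\kappa(2m_2+2+4u).\tag{3}$$

(a) The minimum equals $\|Q_zXx_1\|^2=\|Q_z\eta+Q_zJX(x_1-x_2)\|^2$. Conditioning on $\mathcal F_z$ and applying (2) gives the lower bound, and also $\|Q_z\eta\|^2\le Cm$. The vector $x_1-x_2$ lies in $z^\perp$ and has norm at most $2\kappa^2$. The restriction of $X$ to $z^\perp$ is a design of dimension $p-1$ with the same eigenvalue bounds and with projector $Q_z$. Applying (3) to it with $u=m$ gives $\|Q_zJX(x_1-x_2)\|^2\le Cm$. The total failure probability is at most $Ce^{-cm}$, and $m\ge N$.

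(b) Let $\chi_t$ be row $t$ of $X$, and let $X^{(t)}$ be $X$ with this row removed. The Sherman–Morrison formula gives
$$P_{tt}=\frac1{1+\|\chi_t\|^2/\phi_t},\qquad \phi_t=\min\{\|X^{(t)}x\|^2:\ x^T\chi_t=\|\chi_t\|\}.$$
Apply the proof of (a) to $X^{(t)}$, conditionally on $\chi_t$. Except with probability $Ce^{-cm}$, we have $cm\le\phi_t\le Cm$ and $\|\chi_t\|^2\le Cn$, and hence $P_{tt}\ge cm/n$. By Markov's inequality, at least half the rows of each group satisfy this, except with probability $Ce^{-cm}$. Thus $m_g\ge cn_gm/n\ge cN$.

If $n\ge2p$, then $m_2\le n_2\le2N$. If $n<2p$, then also $\|\chi_t\|^2\ge cn$ except with probability $e^{-cm}$, so that $P_{tt}\le Cm/n$. A union bound over fewer than $2p$ rows gives $m_2\le CN$.

(c) The upper bound follows from (3) with $u=N$, and (b). For the lower bound take $z=x$, and put $v_1=Q_z(I-J)Xx$ and $v_2=Q_zJXx$. Then
$$\|PJXx\|=\min_{a\in\mathbb R}\|(1-a)v_2-av_1\|\ge\tfrac12\min\{\operatorname{dist}(v_1,\mathbb Rv_2),\ \operatorname{dist}(v_2,\mathbb Rv_1)\}.$$
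Given $\mathcal F_z$, the vectors $v_1$ and $v_2$ are independent. By (b), the $\mathcal F_z$-measurable quantities $\|Q_zJ\|_F^2$ and $\|Q_z(I-J)\|_F^2$ are at least $cN$ with the required probability. Projecting out one more direction lowers each by at most one. Conditioning on the other vector and applying (2) therefore bounds each distance below by $c\sqrt N$.

(d) Apply (c) to an $\varepsilon$-net of the unit sphere on each support of size $\min(k_0,p)$. There are at most $(3p/\varepsilon)^{k_0}$ points, so a union bound applies if the constant in $k_0$ is small. On these spheres the seminorm $\|PJXx\|$ is then at most $C\sqrt N/(1-\varepsilon)$ and at least $c\sqrt N-\varepsilon C\sqrt N/(1-\varepsilon)$. Take $\varepsilon$ to be a small constant. ∎

The next lemma is deterministic and uses the sparse eigenvalue arguments of [5].

**Lemma 2.** *Let $Z$ be regular.*

*(a) Consider minimizing $\frac12\|Zx\|^2-b^Tx+\lambda\|x\|_1$, possibly with one coordinate left unpenalized. Let $S$ contain that coordinate and the support of $x^*$, with $|S|\le c'k_0$ for a small constant $c'$. If $\|Z^TZx^*-b\|_\infty\le\lambda/2$, then minimizers exist and satisfy $\|\hat x-x^*\|_1\le C|S|\lambda/N$.*

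*(b) Let $Z=[U,V]$, where $U$ has at most three columns. Let $R=R(U,V)$ and $\mathcal I=\{k:\|R^TV_k\|=\lambda\}$. Then $|\mathcal I|\le CN/\log p$, the columns of $U-R$ lie in the span of $V_{\mathcal I}$, the matrix $R^TU$ is symmetric, and*
$$cN\,I\preceq R^TR\preceq R^TU\preceq CN\,I .$$

*Proof.* (a) If the objective at $x^*+h$ is at most its value at $x^*$, then
$$\|Zh\|^2\le3\lambda\|h_S\|_1-\lambda\|h_{S^c}\|_1 .$$
Sort $S^c$ by decreasing $|h_k|$ into blocks $S_1,S_2,\dots$ of size $\lfloor k_0/2\rfloor$. Then $\sum_{l\ge2}\|h_{S_l}\|\le C\sqrt{|S|/k_0}\,\|h_S\|$. Regularity on $S\cup S_1$ and on each later block gives $\|Zh\|\ge c\sqrt N\|h_S\|$. It follows that $\|h\|_1\le4\sqrt{|S|}\,\|h_S\|\le C|S|\lambda/N$. In particular this sublevel set is compact, so a minimizer exists.

(b) Zero is strictly feasible in (1). Hence $\|R\|_F^2\le\|U\|_F^2\le CN$, and the KKT conditions give
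$$U-R=\sum_{k\in\mathcal I}\alpha_kV_kV_k^TR,\qquad\alpha_k\ge0 .$$
So $R^TU-R^TR$ is symmetric and positive semidefinite, and $\|R^TU\|_{op}\le CN$.

Every $\mathcal I'\subset\mathcal I$ with $|\mathcal I'|\le k_0$ satisfies $|\mathcal I'|\lambda^2=\|V_{\mathcal I'}^TR\|_F^2\le CN^2$. For large $C_0$ this forces $|\mathcal I'|\le k_0/2$, and therefore $|\mathcal I|\le k_0/2$. Thus for every $w$ we have $Rw=Z(w;v)$ for some $v$ supported on $\mathcal I$. Regularity gives $\|Rw\|^2\ge cN\|w\|^2$. ∎

**Proof of Proposition 1.** With probability at least $1-C/p$, the matrix $Z=PJX$ is regular and $\|Z^T\epsilon\|_\infty\le\lambda/2$. Since $PY=Z\delta+P\epsilon$, Lemma 2(a) with $b=Z^TY$ gives $\|\hat\delta-\delta\|_1\le Cs_d\lambda/N$. As $Pr_i=r_i$, the stated decomposition holds with
$$\Delta_i=\frac{r_i^TZ_{-i}(\delta-\hat\delta)_{-i}}{r_i^TZ_i}.$$
By Lemma 2(b), both $r_i^TZ_i$ and $\|r_i\|^2$ lie in $[cN,CN]$. This gives the variance bounds and, with the constraint in (1), $|\Delta_i|\le Cs_d\lambda^2/N^2$. ∎

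**Proof of Proposition 2.** It suffices to argue along an arbitrary sequence of parameters and index pairs. We use the notation of Section 3.2.

*Step 1: the conditional model.* Put
$$\Lambda=\Theta_{1,jj}(I-J)+\Theta_{2,jj}J,\qquad \xi=(X_1\Theta_1e_j;\ X_2\Theta_2e_j),\qquad x^*=(De_j;\ \Theta_{1,jj}/\rho).$$
Given $X_{-j}$, we have $y\sim\mathcal N(\bar y,\Lambda^{-1})$ with $\bar y=(I-J)X_{-j}\beta_1+JX_{-j}\beta_2$, where $\|\beta_g\|\le\kappa^2$. Moreover $\xi=\Lambda(y-\bar y)$. Since $\xi=X\Theta_1e_j+JXDe_j$,
$$Zx^*=P_j\xi.\tag{4}$$

Call a random vector *tame* if it equals $z+B(y-\bar y)$, where $z$ and $B$ are functions of $X_{-j}$ with $\|z\|^2\le CN$, $\|B\|_F^2\le CN$ and $\|B\|_{op}\le C$. Apply Lemma 1 to $X_{-j}$, whose effective sample size lies in $[N,2N]$. Note that $P_jJ\bar y=P_jJX_{-j}\beta_2$ and $P_j\bar y=P_jJX_{-j}(\beta_2-\beta_1)$. It follows that every column $Z_k$ is tame on an event $\mathcal E$ determined by $X_{-j}$, with $\mathbb P(\mathcal E)\to1$. The matrix $B$ is $P_jJ$ for column $j$, $\rho P_j$ for column $p+1$, and zero for the other columns. From now on we work on $\mathcal E$, and $\mathbb E_j$ denotes expectation given $X_{-j}$.

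*Step 2: $Z$ is regular with probability tending to one.* The upper bound follows from Lemma 1(d) for $X_{-j}$, and from (2) for the two remaining columns. For the lower bound, let $(x;u)$ be sparse, with $u\in\mathbb R$. By Lemma 1(d) for $X$,
$$\|Z(x;u)\|\ge\|PZ(x;u)\|=\|PJXx\|\ge c\sqrt N\|x\| .$$
Lemma 1(a) with $z=e_j$ gives $\rho^2\|P_jy\|^2\ge cN$, so also $\|Z(x;u)\|\ge c\sqrt N|u|-C\sqrt N\|x\|$. Together these give the claim.

*Step 3: the initial estimator.* Minimizing out $\theta_{1,-j}$ with $\theta_2-\theta_1$ held fixed turns Step 1 of the algorithm into the program of Lemma 2(a). The last coordinate is unpenalized, and $b_k=\operatorname{div}Z_k$. By (4), $Z^TZx^*-b=Z^T\xi-b$.

Given $X_{-j}$, each coordinate of this vector is the sum of two terms. One is a centered Gaussian with variance at most $CN$. The other is a centered Gaussian quadratic form with Frobenius norm at most $C\sqrt N$ and operator norm at most $C$. By [14, Lemma 1] and a union bound, $\|Z^T\xi-b\|_\infty\le\lambda/2$ with probability tending to one. Hence, with probability tending to one,
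$$\|\hat x-x^*\|_1\le Cs_d\lambda/N=o(1).$$
In particular $\|\hat\Lambda-\Lambda\|_{op}=o_P(1)$.

*Step 4: the bias.* By Lemma 2(b), with probability tending to one, $c/N\le\|w\|\le C/N$, $w^TR^TU=e_1^T$ and $P_jR=R$. Put $\Xi=R^T\xi-\operatorname{div}R$. By (4) and the constraint in (1),
$$\tilde D_{ij}-D_{ij}=-w^T\Xi-w^TR^TV(\hat x-x^*)_{\mathcal T^c}=-w^T\Xi+O_P\Big(\frac{s_d\log p}N\Big).\tag{5}$$
Also $\operatorname{tr}(B_w^2)=\|B_wP_j\|_F^2$ lies in $[0,CN\|w\|^2]$. With Lemma 2(b), this proves the bounds on $\hat\sigma_{ij}^2$.

*Step 5: replacing $R$ by an affine function of $y$.* Let $\Psi=U-R$. The map $U\mapsto U-R(U,V)$ is 1-Lipschitz, because $R$ is a projection onto a convex set. So the Jacobian of $\Psi$ in $y$ satisfies $\|\nabla\Psi\|_{op}\le\sqrt2$ and $\|\nabla\Psi\|_F^2\le\|\nabla U\|_F^2\le CN$.

Constraints that are inactive at $y$ remain inactive near $y$. By the KKT conditions, $\nabla\Psi$ therefore has rank at most $3|\mathcal I|$. Thus $\|\nabla\Psi\|_F^2\le CN/\log p$ whenever $Z$ is regular. Combining the two bounds gives
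$$\mathbb E_j\|\nabla\Psi\|_F^2=o_P(N).$$
The Gaussian Poincaré inequality now gives $\mathbb E_j\|\Psi-\mathbb E_j\Psi\|_F^2=o_P(N)$.

After standardizing $y$, the second-order Stein formula [3] states that every Lipschitz $h:\mathbb R^n\to\mathbb R^n$ satisfies $\mathbb E_j(\xi^Th-\operatorname{div}h)=0$ and
$$\mathbb E_j(\xi^Th-\operatorname{div}h)^2=\mathbb E_j\,h^T\Lambda h+\mathbb E_j\operatorname{tr}\big((\nabla h)^2\big).\tag{6}$$
Put $R^\circ=U-\mathbb E_j\Psi$ and $\Xi^\circ=R^{\circ T}\xi-\operatorname{div}R^\circ$. Applying (6) to the columns of $\Psi-\mathbb E_j\Psi$, we obtain
$$\|R-R^\circ\|_F=o_P(\sqrt N),\qquad\|\Xi-\Xi^\circ\|=o_P(\sqrt N).\tag{7}$$
The columns of $R^\circ$ are tame, since $\|\Psi\|_F\le\|U\|_F$.

*Step 6: normality.* If $v$ and $v'$ are tame, then $v^Tv'$ and $v^T\Lambda v'$ have conditional variance $O(N)$. Let $\bar w=(\mathbb E_j[R^{\circ T}U]/N)^{-1}e_1$, a function of $X_{-j}$. By (7) and Lemma 2(b), it is well defined and bounded with probability tending to one, and $Nw-\bar w=o_P(1)$. Then (5), (6) and (7) give
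$$\sqrt N(\tilde D_{ij}-D_{ij})=-\frac{\bar w^T\Xi^\circ}{\sqrt N}+o_P(1),\qquad N\hat\sigma_{ij}^2=\frac{\mathbb E_j(\bar w^T\Xi^\circ)^2}{N}+o_P(1).$$

Given $X_{-j}$, diagonalizing the quadratic part shows that $\bar w^T\Xi^\circ=\sum_t\{a_tg_t+k_t(g_t^2-1)\}$. Here the $g_t$ are independent standard normal variables and $\max_t|k_t|\le C$. For small $u$, the log characteristic function of this sum is
$$\sum_t\Big\{-\frac{u^2a_t^2}{2(1-2\mathrm iuk_t)}-\tfrac12\log(1-2\mathrm iuk_t)-\mathrm iuk_t\Big\}=-\frac{u^2}2\,(1+O(|u|))\sum_t(a_t^2+2k_t^2).$$
The last sum is the conditional variance, which has order $N$ by Step 4. Taking $u$ of order $N^{-1/2}$ gives conditional asymptotic normality. Slutsky's lemma completes the proof. ∎

## B Analysis of the Lower Bound

We may assume $0<\gamma<1$. Indeed, for $\gamma'<\min(\gamma,1)$ we can restrict to precision matrices $\operatorname{diag}(\Theta_g',I)$, with $\Theta_g'$ of dimension $\lfloor\gamma'n\rfloor$. The remaining coordinates can be integrated out of the test, and we let $\gamma'\uparrow\min(\gamma,1)$ at the end.

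Fix $\varepsilon>0$, and put $\sigma^2=1-\gamma^2+\varepsilon$ and $\ell=\log n$. Two integers $K$ and $r$ are chosen in Lemma 3. In this appendix, constants may depend on $\kappa,\gamma,\tau,K,r$. We write $\operatorname{sym}(M)=M+M^T$.

**The null prior.** Let $\nu=Kn$ and $\Theta\sim\operatorname{Wishart}(\nu,I/\nu)$. Given $\Theta$, let all $n$ rows of $X$ be independent with law $\mathcal N(0,\Theta^{-1})$, and put $\hat\Sigma=X^TX/n$. Let $W=\sqrt\nu\,O\Theta^{1/2}$, where $O$ is a uniformly distributed $(\nu+n)\times p$ matrix with orthonormal columns, independent of $(\Theta,X)$. Thus $W$ and $X$ are independent given $\Theta$.

By conjugacy, $\Theta$ given $X$ is $\operatorname{Wishart}(\nu+n,(\nu I+n\hat\Sigma)^{-1})$. By the polar decomposition of a Gaussian matrix, the rows of $W$ given $X$ are therefore independent with law $\mathcal N(0,T)$, where
$$T=(I+\hat\Sigma/K)^{-1},\qquad\text{and so}\qquad\hat\Sigma^{-1}=K^{-1}\sum_{k\ge1}T^k .$$
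This allows the prior, which has no access to $X$, to produce vectors whose posterior means approximate columns of $\hat\Sigma^{-1}$.

**The perturbation.** Take $2r$ disjoint blocks of rows of $W$, each of size at least $\nu/(2r)$. Let $T_1,\dots,T_{2r}$ be their sample second-moment matrices. Given $X$ they are independent with mean $T$, and $T_k\preceq2r\Theta$. We use their products to estimate powers of $T$ without bias, in the spirit of [13]. Let $\Pi$ set the first two coordinates to zero, and define
$$a_1=-\frac{1-\gamma}K\,\Pi\sum_{k=1}^rT_1\cdots T_k\,e_1,\qquad a_2=-\frac{1-\gamma}K\,\Pi\sum_{k=1}^rT_{r+1}\cdots T_{r+k}\,e_2,$$
$$\bar a_i=\mathbb E[a_i\mid X]=-\frac{1-\gamma}K\,\Pi\sum_{k=1}^rT^ke_i,$$
$$F=\operatorname{sym}(e_1e_2^T-a_1a_2^T),\qquad\bar F=\operatorname{sym}(e_1e_2^T-\bar a_1\bar a_2^T).$$
Let $W'$ be a conditionally independent copy of $W$ given $X$, and build $F'$ from it in the same way. For symmetric matrices put $\langle A,B\rangle=\frac12\operatorname{tr}(\hat\Sigma A\hat\Sigma B)$.

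**Lemma 3.** *For $K$ large enough, and then $r$ large enough, the following hold.*

*(a) The event $\mathcal A$ that $\Theta$ has its spectrum in $[\kappa^{-1/2},\kappa^{1/2}]$, $\|a_i\|\le C$ and $\|a_i\|_\infty\le C\sqrt{\ell/p}$ for $i=1,2$ has probability tending to one.*

*(b) $\langle\bar F,\bar F\rangle\le\sigma^2$ with probability tending to one.*

*(c) The pairwise inner products of $\bar F$, $F-\bar F$ and $F'-\bar F$ are $o_P(1)$.*

*Proof.* (a) The extreme eigenvalues of $\Theta$ tend to $(1\pm\sqrt{\gamma/K})^2$. This gives the spectral bound, and $T_k\preceq2r\Theta$ then bounds $\|a_i\|$. The law of $W$ is invariant under rotations of the last $p-2$ coordinates, and $a_i$ rotates with $W$. So $a_i$ is spherically symmetric in those coordinates, which gives the bound on $\|a_i\|_\infty$.

(b) Put $h=(1-\gamma/K)^{-1}$. Recall that if $G\sim\operatorname{Wishart}(q,\Sigma)$, then the inverse of the leading $2\times2$ block of $G^{-1}$ is Wishart with $q-p+2$ degrees of freedom. Its scale matrix is the inverse of the same block of $\Sigma^{-1}$. Hence the leading $2\times2$ blocks of $\Theta$, $\Theta^{-1}$, $\hat\Sigma$ and $\hat\Sigma^{-1}$ converge in probability to $I$, $hI$, $hI$ and $I/(1-\gamma)$.

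Let $a_i^*=e_i-(1-\gamma)\hat\Sigma^{-1}e_i$. Its first two coordinates are $o_P(1)$. For $i,k\in\{1,2\}$, both $a_i^{*T}\hat\Sigma e_k$ and $a_i^{*T}\hat\Sigma a_k^*$ converge in probability to $(h-1+\gamma)\mathbf 1\{i=k\}$. Therefore $F^*=\operatorname{sym}(e_1e_2^T-a_1^*a_2^{*T})$ satisfies
$$\langle F^*,F^*\rangle\to h^2-(h-1+\gamma)^2 .$$
For large $K$ this limit is below $1-\gamma^2+\varepsilon/2$.

With probability tending to one, the spectrum of $\hat\Sigma$ lies in a fixed compact subset of $(0,\infty)$. The series for $\hat\Sigma^{-1}$ then converges geometrically. So $\|\bar a_i-a_i^*\|\le\varepsilon_r+o_P(1)$, where $\varepsilon_r\to0$ as $r\to\infty$. Take $r$ large.

(c) Let $z$ be a function of $(X,W')$ with $\|z\|=O_P(1)$. We have
$$T_1\cdots T_k-T^k=\sum_{l=1}^kT^{l-1}(T_l-T)T_{l+1}\cdots T_k .$$
Put $v=T_{l+1}\cdots T_ke_1$, so that $\|v\|=O_P(1)$. Given $X$, $W'$ and the other blocks, $z^TT^{l-1}(T_l-T)v$ is centered with variance at most $C\|z\|^2\|v\|^2/n$. Hence $z^T(a_1-\bar a_1)=o_P(1)$, and the same argument applies to $a_2$. For $B\in\{\bar F,F'\}$,
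$$\langle F-\bar F,B\rangle=\bar a_1^T\hat\Sigma B\hat\Sigma\bar a_2-a_1^T\hat\Sigma B\hat\Sigma a_2=o_P(1),$$
because $B$ is a sum of four rank-one matrices whose factors are such vectors $z$. Exchanging $W$ and $W'$ gives the remaining inner product. ∎

On $\mathcal A$, define the intermediate alternative
$$\Theta_1=\Theta-\frac{n_2}n\,tF,\qquad\Theta_2=\Theta+\frac{n_1}n\,tF.\tag{8}$$
Its difference has $D_{12}=t$ but is dense. Let $L$ be the likelihood ratio of (8) with respect to $(\Theta,\Theta)$. Expectations in the next lemma are under the null prior.

**Lemma 4.** *If $\limsup\mathbb E\psi\le\alpha$, then $\liminf\mathbb E[\mathbf 1_{\mathcal A}L(1-\psi)]\ge\Phi(z_\alpha-\tau\sigma)$.*

*Proof.* Let $n_0=n_1n_2/n$, so that $t=\tau/\sqrt{n_0}$. Put $H=(J-\frac{n_2}nI)/\sqrt{n_0}$. Then $\operatorname{tr}H=0$, $\operatorname{tr}H^2=1$ and $\|H\|_{op}\to0$. Define $\zeta(B)=-\frac12\operatorname{tr}(HXBX^T)$.

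Expand the two log determinants in $\log L$. Their first-order terms cancel, and $F$ has bounded norm and rank on $\mathcal A$. So on $\mathcal A$,
$$\log L=\tau\zeta(F)-\frac{\tau^2}4\operatorname{tr}\big((\Theta^{-1}F)^2\big)+o(1)=\tau\zeta(F)-\frac{\tau^2}2\langle F,F\rangle+o_P(1).$$
The second equality holds because $F$ is built from four bounded vectors that are independent of $X$ given $\Theta$. Let $L_0,L_1,L_2$ be the values of $\exp\{\tau\zeta(B)-\tau^2\langle B,B\rangle/2\}$ at $B=\bar F$, $F-\bar F$ and $F'-\bar F$. By Lemma 3,
$$\mathbf 1_{\mathcal A}L=L_0L_1(1+o_P(1)).$$

We next find the joint limit of $L_0,L_1,L_2$. The law of $X$ is invariant under left rotations, and the law of $(W,W')$ given $X$ depends only on $\hat\Sigma$. Thus $X=\sqrt n\,O_1\hat\Sigma^{1/2}$, where $O_1$ is a uniform $n\times p$ orthonormal frame independent of $(\hat\Sigma,W,W')$. The three matrices $\hat\Sigma^{1/2}B\hat\Sigma^{1/2}$ have their ranges in a common subspace of dimension 8. Let $B^\flat$ be their $8\times8$ representations in an orthonormal basis of it. Then
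$$\zeta(B)=-\tfrac12\operatorname{tr}(\Gamma B^\flat),\qquad\Gamma=n\,O_2^THO_2,$$
where $O_2$ is a uniform $n\times8$ frame independent of the matrices $B^\flat$.

Write $O_2=G(G^TG)^{-1/2}$ with $G$ standard Gaussian. We have $G^TG/n\to I$, and Lyapunov's theorem applies to $G^THG$. So $\Gamma$ converges in law to a symmetric matrix with independent centered Gaussian entries, of variance 2 on the diagonal and 1 above it. For this limit, the covariance of $\zeta(A)$ and $\zeta(B)$ is $\frac12\operatorname{tr}(A^\flat B^\flat)=\langle A,B\rangle$.

The matrices $B^\flat$ are tight, so we may pass to a subsequence along which they converge in law. By Lemma 3, $(L_k)_{k=0}^2$ then converges in law to $(\exp\{\tau\sqrt{v_k}\,g_k-\tau^2v_k/2\})_{k=0}^2$. Here the $g_k$ are independent standard normal variables, independent of the finite random variables $v_k$, and $v_0\le\sigma^2$.

For $q>0$ it follows that
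$$\lim\mathbb E[(L_1\wedge q)(L_2\wedge q)]\le1,\qquad\lim\mathbb E[L_1\wedge q]=1-\eta_q,$$
where $\eta_q\to0$ as $q\to\infty$. Given $X$, the variables $L_1$ and $L_2$ are independent and identically distributed. Hence
$$\limsup\mathbb E\big(\mathbb E[L_1\wedge q\mid X]-1\big)^2\le2\eta_q .$$
Both $L_0$ and $\psi$ are functions of $X$. So for every $u>0$,
$$\mathbb E[\mathbf 1_{\mathcal A}L(1-\psi)]\ge\mathbb E[(L_0\wedge u)(L_1\wedge q)(1-\psi)]-o(1)\ge\mathbb E[L_0\wedge u]-u\alpha-u\sqrt{2\eta_q}-o(1).$$
Since $v_0\le\sigma^2$, Jensen's inequality gives $\lim\mathbb E[L_0\wedge u]\ge\mathbb E[e^{\tau\sigma g_0-\tau^2\sigma^2/2}\wedge u]$. For $u=e^{\tau\sigma z_\alpha-\tau^2\sigma^2/2}$, the right side equals $\Phi(z_\alpha-\tau\sigma)+u\alpha$. Let $q\to\infty$. ∎

It remains to make the difference sparse. We sample and rescale entries as in [2], and compare the resulting laws by the second moment method.

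**Lemma 5.** *Uniformly over $(\Theta,W)\in\mathcal A$, the law of the data under (8) is within $o(1)$ in total variation of a mixture of laws from $\mathcal P(s_d)$ with $D_{12}=t$.*

*Proof.* Let $s=\lceil\sqrt{n_1/n_2}\,\ell^3\rceil\le s_d$ and $\pi=s/(2p)$. Let $M=\operatorname{sym}(a_1a_2^T)$, so that $|M_{kl}|\le C\ell/p$. Take independent Bernoulli$(\pi)$ variables $b_{kl}=b_{lk}$ for $k\le l$, and put
$$M^\sharp_{kl}=M_{kl}b_{kl}/\pi,\qquad E=t(M-M^\sharp).$$
The pair $(\Theta_1,\Theta_2+E)$ has difference $t\{\operatorname{sym}(e_1e_2^T)-M^\sharp\}$, and the first two rows of $M^\sharp$ vanish. The entries $E_{kl}$ with $k\le l$ are independent and centered, and
$$|E_{kl}|\le Ct\ell/s,\qquad\operatorname{Var}E_{kl}\le Ct^2\ell^2/(ps).\tag{9}$$

Let $\mathcal B$ be the event that each row of $(b_{kl})$ has at most $s$ ones and that $\|E\|_{op}\le Ct\ell^{3/2}/\sqrt s$. Chernoff's bound controls the rows, except with probability $pe^{-s/6}$. The matrix Bernstein inequality [19] and (9) give
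$$\mathbb P(\|E\|_{op}>u)\le2p\exp\Big\{-\frac{cu^2}{t^2\ell^2/s+ut\ell/s}\Big\}.$$
Thus $\mathbb P(\mathcal B)\to1$. On $\mathcal B$ we have $\|E\|_{op}\le Ct\to0$ and $\|E\|_F^2\le Ct^2\ell^2p/s$. For large $n$, the new pair then lies in $\mathcal P(s_d)$ and has $D_{12}=t$.

The law of the first sample is unchanged. Let $Q_E$ be the law of the second sample under $\Theta_2+E$. Let $E'$ be an independent copy of $E$, with corresponding event $\mathcal B'$. Put $A=\Theta_2^{-1/2}E\Theta_2^{-1/2}$ and $\tilde A=A(I+A)^{-1}$, and define $A',\tilde A'$ likewise. On $\mathcal B\cap\mathcal B'$, Gaussian integration gives
$$\int\frac{dQ_E\,dQ_{E'}}{dQ_0}=\Big\{\frac{\det(I+A)\det(I+A')}{\det(I+A+A')}\Big\}^{n_2/2}=\det(I-\tilde A\tilde A')^{-n_2/2}.$$
If $\|B\|_{op}\le1/2$, then $-\log\det(I-B)\le\operatorname{tr}B+\|B\|_F^2$. Also $\tilde A=A-A\tilde A$, so
$$\operatorname{tr}(\tilde A\tilde A')=\operatorname{tr}(A\tilde A')-\operatorname{tr}(A'A\tilde A)+\operatorname{tr}(A\tilde AA'\tilde A').$$
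The last trace and $\|\tilde A\tilde A'\|_F^2$ are both at most $Ct^4\ell^5p/s^2\le C/(n_2\ell)$ in absolute value. The integral is therefore at most
$$\exp\Big\{\frac{n_2}2\operatorname{tr}(A\tilde A')-\frac{n_2}2\operatorname{tr}(A'A\tilde A)+o(1)\Big\}.$$

Fix $E'$ in $\mathcal B'$. Then $\operatorname{tr}(A\tilde A')=\operatorname{tr}(EB)$ for a fixed matrix $B$ with $\|B\|_{op}\le Ct$ and $\|B\|_F^2\le Ct^2\ell^2p/s$. By (9), $n_2\operatorname{tr}(EB)$ is a sum of independent centered terms. Each is bounded by $C\ell/s=o(1)$, and their total variance is at most $C\ell^4/s^2=o(1)$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\mathbb E\big[\mathbf 1_{\mathcal B'}\,e^{n_2\operatorname{tr}(A\tilde A')}\big]\le1+o(1).$$
Fixing $E$ in $\mathcal B$ instead gives the same bound for $\mathbb E[\mathbf 1_{\mathcal B}\,e^{-n_2\operatorname{tr}(A'A\tilde A)}]$. By the Cauchy–Schwarz inequality,
$$1+\chi^2\big(\mathbb E[Q_E\mid\mathcal B],\,Q_0\big)\le\frac{1+o(1)}{\mathbb P(\mathcal B)^2}\to1 .$$
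All these bounds are uniform on $\mathcal A$, and the claim follows. ∎

**Proof of Proposition 3.** The null prior puts mass $1-o(1)$ on pairs in $\mathcal P(s_d)$ with $D=0$, so $\limsup\mathbb E\psi\le\alpha$ under it. By Lemma 4, the type II error averaged over the alternatives (8) on $\mathcal A$ is at least $\Phi(z_\alpha-\tau\sigma)-o(1)$. By Lemma 5, the same holds for a prior supported on pairs in $\mathcal P(s_d)$ with $D_{12}=t$. The smallest power over these pairs is therefore at most $\Phi(\tau\sigma-z_\alpha)+o(1)$. Letting $\varepsilon\to0$ completes the proof. ∎
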